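# If Factoring Is Hard, Affine Controllers Can Be Far from Optimal yet Nearly Best among Efficient Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite horizon control of linear systems whose linear constraints must hold almost surely. We ask how much of the suboptimality of affine feedback can be removed by a controller of polynomial circuit size, with unlimited time allowed for its design. When independent uniform noise is revealed in $K$ stages, such a controller can always come within a factor $K$ of the largest tolerable noise amplitude. We show that this factor is best possible for every $K\ge2$ if factoring has no circuits of quasi-polynomial size. In our examples affine feedback also loses a factor $K-o(1)$, and no controller of polynomial size improves on it by more than a factor $1+o(1)$. Under a subexponential RSA assumption, the loss reaches $n^{\Omega(1/\log\log n)}$ in examples of polynomial size with $n$ noise components. For ellipsoidal noise we give a controller, based on online convex programming, that attains the geometric mean of the affine and optimal amplitudes up to logarithmic factors.

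**Key words.** Constrained Control, Affine Control Policies, Circuit Complexity

## 1 Introduction

We study whether the suboptimality of affine feedback in constrained linear systems can be removed by controllers that are efficient enough to implement.

The best affine policy can be found by convex optimization [6]. Building on [15], Hadjiyiannis, Goulart and Kuhn [12] complement its cost with a tractable lower bound that is valid for every causal policy. A small gap between the bounds certifies the affine design. A large gap is taken as a reason to try richer primal and dual policies, such as those of [11]. Our aim is to determine how far this approach can go.

Affine policies are known to be far from optimal in some problems [7, 10]. In those examples all the noise is revealed at once, so the optimal policy only has to store its initial decision and solve one linear program. Hardness results for related static problems [4, 8] likewise leave room for controllers that are expensive to design but cheap to run.

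The closest earlier results concern succinctly described Markov decision processes. For these, Allender et al. [2] exclude small near-optimal policies under a complexity assumption. Their discrete dynamics can enforce a computation. In a linear system the constraints are convex and policies can be averaged, which limits any such loss (Proposition 3.2).

We construct problems with independent uniform noise and perfect state measurements in which this limit is reached, assuming that factoring is hard. The optimal controller tolerates almost $K$ times as much noise as the best affine controller, yet controllers of polynomial size recover only a vanishing part of the difference. No refinement of the two bounds in [12] can close this gap as long as the primal policy remains efficiently computable.

Roughly speaking, the noise in a stage can load our system only by encoding a key together with the answer to a problem about that key. The controller may neutralize a limited number of noise patterns in advance. Once a key has appeared, its later patterns are determined, but computing them requires factoring.

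The contrast between determined and predictable sequences is familiar from cryptography and online learning [9, 16, 19], and our RSA example uses Shamir's sequence of roots [19]. We express it through linear constraints by combining low-degree extensions [3] with local distributions in the style of Sherali and Adams [20]. A similar combination underlies [14].

We also prove a positive result for ellipsoidal noise, the other model used in the examples of [12]. It takes from [13] the idea of reading critical scenarios off the affine solution. The piecewise affine policies of [5, 21] have dimension-dependent guarantees for problems of covering type. Our guarantee allows arbitrary linear constraints and depends on the true suboptimality of the instance.

Section 2 states the problem and assumptions. Sections 3 and 4 treat independent and ellipsoidal noise, and Section 5 concludes. Two technical lemmas are proved in the appendix.

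**Notation** Random vectors are set in boldface. The relative entropy of probability vectors is $\mathrm{KL}(\pi\|\pi')=\sum_j\pi(j)\ln(\pi(j)/\pi'(j))$. Circuits are Boolean with fan-in two, and their size counts inputs, gates and outputs.

## 2 Problem Statement and Assumptions

With the states eliminated, the problems of interest are

$$
\inf\ \mathbb E\,[J(\boldsymbol u,\boldsymbol\xi)]\quad\text{s.t.}\quad \boldsymbol u\text{ causal},\qquad F\boldsymbol u+G\boldsymbol\xi\le h\quad\mathbb P\text{-a.s.}\tag{$\mathcal P$}
$$

Here $J$ is convex quadratic, $\boldsymbol\xi$ has $n$ scalar components, and there are $N_c$ constraints. Causality means that each component $\boldsymbol u_i$ is a square-integrable function of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{t_i}$, for a given $t_i\in\{0,\dots,n\}$. The problem has *$K$ stages* if $\{1,\dots,n\}$ splits into $K$ consecutive blocks such that every nonzero $t_i$ is the end of a block.

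We write $\mathcal P^*$ for the optimal value and $\mathcal P_u^*$ for the optimal value over affine policies. For rational data, $N$ is the encoding length with all matrices written out in full.

The noise at *amplitude* $\rho$ is uniform on $\rho\,\Xi$, with $\rho=1$ unless stated otherwise. We consider two cases.

- *Independent noise:* $\Xi=[-1,1]^n$. Then $\mathcal P$ is the problem of [12] for the system $\boldsymbol x_{t+1}=\boldsymbol\xi_t$, $\boldsymbol y_t=\boldsymbol x_t$, with horizon $n+2$. Assumption A1 of that paper holds by [12, Prop. 2.3].
- *Ellipsoidal noise:* $\Xi$ is the Euclidean unit ball. This covers the constraints of every problem in [12] with uniform noise on an ellipsoid, including output feedback problems. Indeed, the available information consists of nested families of linear functions of the noise [12, Prop. 2.1], and one can choose an orthonormal basis adapted to them.

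**Lemma 2.1.** *If $\mathcal P$ is feasible at some amplitude larger than $\rho$, then some causal policy satisfies the constraints at every point of $\rho\,\Xi$.*

*Proof.* Replace a feasible policy $u(\xi)$ by $\mathbb E\,[u(\xi+\boldsymbol\zeta)]$, where $\boldsymbol\zeta$ is uniform on a sufficiently small centered cube. □

### 2.1 Digital Controllers

A *digital controller* is a circuit that reads the integers $\lfloor2^j\xi_t\rfloor$, for some precision $j$. It outputs each $u_i$ as a rational number that depends only on the first $t_i$ readings. It is *admissible* if, almost surely, it violates no constraint by more than $1/N$. This tolerance accommodates rounding and only strengthens our lower bound.

The effort spent on designing the circuit is unrestricted. Controllers of polynomial size therefore include every polynomial time algorithm with polynomially many stored bits, such as a neural network or an online optimization routine.

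Our lower bound needs one of the following assumptions.

**B1 (Factoring)** *For every $c$ and all large $k$, no circuit of size $k^{c\log k}$ factors every integer in $[2,2^k)$.*

**B2 (RSA)** *There is $\gamma\in(0,1)$ such that, for all large $k$ and every prime $p\in(2^k,2^{k+1})$, no circuit of size $2^{k^\gamma}$ computes $y^{1/p}\bmod M$ from $(M,y)$ with probability at least $2^{-k^\gamma}$. Here $M$ is the product of two distinct random $\lfloor k/2\rfloor$-bit primes and $y$ is a uniformly random unit modulo $M$.*

## 3 Independent Noise and Digital Control Policies

The following theorem is our main result.

**Theorem 3.1.** *In each of the cases (i)–(iii) there is a sequence of $K$-stage problems with independent noise, indexed by $k$, with the following properties. The constraints have $h=0$, and the cost is $R^2$, where $R$ is an input chosen before any noise is observed. Put $\varepsilon=1/k$. For every $c$ and all large $k$,*

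$$
\mathcal P^*\le(1+\varepsilon)^2,\qquad (K-\varepsilon)^2<\mathcal P_u^*\le K^2,
$$

*and every admissible digital controller of size at most $N^c$ has cost larger than $(K-\varepsilon)^2$.*

*i) Under **B1**, any $K=K(k)$ with $2\le K\le k$ is possible, with $N=n^{O(1)}$ and $\log n=\Theta(\log^2k)$. Thus $K$ can be any constant, or $2^{\Omega(\sqrt{\log n})}$.*

*ii) Under **B2**, one can take $N=n^{O(1)}$ and $K=n^{\Omega(1/\log\log n)}$.*

*iii) Under **B2**, for each fixed $\eta\in(0,1)$, one can take $N=n^{O((\log n)^\eta)}$ and $K=n^{\Omega(1)}$.*

On these problems every valid lower bound, including that of [12], leaves a cost ratio of at least $(1-o(1))K^2$. Nevertheless, the affine controller is within a factor $1+o(1)$ of every admissible controller of polynomial size.

Since the constraints are homogeneous, the loss can also be read in terms of amplitude. Append the constraint $R\le K-2\varepsilon$. The problem is then feasible at amplitude $(K-2\varepsilon)/(1+\varepsilon)$, but it has no admissible controller of polynomial size at amplitude one. The next result shows that this loss is asymptotically the largest possible.

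**Proposition 3.2.** *If a $K$-stage problem with independent noise and rational data is feasible at some amplitude larger than $K$, then at amplitude one it has an admissible digital controller of size $N^{O(1)}$.*

**Remark 1.** *Theorem 3.1 relies on the requirement, taken from [12], that the constraints hold almost surely. The disturbances that defeat a small controller have very low probability, and we make no claim about chance constraints.*

We now prove both results.

### Proof of Theorem 3.1

A *witness system* consists of circuits $V_1,\dots,V_K$ of size at most $\sigma$. Each takes a *key* $\kappa$, of a common length, and a string $w$. We require that for every $\kappa$ the circuit $V_e$ accept at most one $w$, which we denote $w_e(\kappa)$. A key is *complete* if all $K$ witnesses exist, and we assume that some key is complete.

A *predictor* is a list of circuits $P_1,\dots,P_K$ such that, for every complete key, there is an $e$ with

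$$P_e\big(\kappa,w_1(\kappa),\dots,w_{e-1}(\kappa)\big)=w_e(\kappa).$$

We build a control problem from a witness system and show that any controller with $R\le K-\varepsilon$ yields a predictor.

*Part 1: Encoding.* Choose integers $D,d\ge2$ with $D^{d-1}\ge\sigma$, and set

$$
m=D^d,\qquad\delta=\frac{\varepsilon}{2K},\qquad B=\frac{2K}{\delta^2},\qquad\tau=\frac{\delta}{4BK}.
$$

Let $q$ be the least power of two with $q\ge8m^2/\tau^3$. Let $\mathbb F$ be the field of order $q$, and fix $H\subset\mathbb F$ with $0\in H$ and $|H|=D$.

A *table* is a map $f:H^d\to\mathbb F$. It has a unique polynomial extension $\hat f$ to $\mathbb F^d$ of degree less than $D$ in each variable. By the Schwartz–Zippel lemma, distinct extensions agree on a fraction at most $d(D-1)/q\le m/q$ of the points.

For real functions on $\mathbb F^d\times\mathbb F$ we use the inner product

$$\langle\psi,\psi'\rangle=q^{-d}\sum_{r,z}\psi(r,z)\psi'(r,z)$$

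and its norm. Let $\chi_f(r,z)$ be the indicator of $\hat f(r)=z$. Then $\|\chi_f\|=1$, and $\langle\chi_f,\chi_{f'}\rangle\le m/q$ for $f\ne f'$.

A *test* is a condition on at most three entries of a table. Given a set $\mathcal T$ of tests, a table is *valid* if it passes all of them. Let $\Lambda(\mathcal T)$ be the polytope of families $\lambda=(\lambda_S)$, indexed by the sets $S\subset\mathbb F^d$ with $1\le|S|\le D+2$, such that:

- each $\lambda_S$ is a probability distribution on maps $Z:S\to\mathbb F$, and these distributions are consistent under marginalization;
- every map in the support of $\lambda_S$ passes the tests whose entries lie in $S$;
- every such map agrees, on each axis-parallel line, with a polynomial of degree less than $D$.

The probability $\lambda[\cdot]$ of an event involving at most $D+2$ points is thus well defined. Write $\bar\lambda(r,z)=\lambda[Z(r)=z]$. Each valid table $f$ gives a point of $\Lambda(\mathcal T)$ with $\bar\lambda=\chi_f$. The following lemma, proved in the appendix, says that valid tables account for all the concentrated mass of any point of the polytope.

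**Lemma 3.3.** *For every $\lambda\in\Lambda(\mathcal T)$ there are weights $\mu(f)\ge0$ on the valid tables such that $\varrho=\bar\lambda-\sum_f\mu(f)\chi_f$ satisfies*

$$
\varrho\ge0,\qquad q^{-d}\sum_r\max_z\varrho(r,z)\le2\tau.
$$

*Moreover, each $f$ with $\mu(f)>0$ is the majority table of some pair $(r,z)$, meaning that*

$$\lambda[Z(r)=z,\ Z(x)=f(x)]>\tfrac12\lambda[Z(r)=z]\quad\text{for all }x\in H^d.$$

Since $\sum_z\bar\lambda(r,z)=1$, the weights sum to at most one and $\|\varrho\|\le\sqrt{2\tau}\le\delta$.

We record a computation of $V_e$ in a table as follows. The key goes in the slice $x_1=0$, at the same positions for all $e$. The witness and the gate values go in another slice, and all remaining entries are zero. Let $\mathcal T_e$ check that the entries are Boolean, the unused entries are zero, the gates are correct and the output is one.

There is then exactly one valid table $f_e(\kappa)$ for each key with a witness $w_e(\kappa)$, and there are no others. We abbreviate $\chi_{f_e(\kappa)}$ to $\chi_{e,\kappa}$. On the hyperplane $r_1=0$, the extension of $f_e(\kappa)$ depends only on $\kappa$, and distinct keys give distinct polynomials.

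*Part 2: The control problem.* Let $\Lambda$ be the set of tuples $(\lambda^1,\dots,\lambda^K)$ with $\lambda^e\in\Lambda(\mathcal T_e)$ and

$$
\bar\lambda^1(r,\cdot)=\dots=\bar\lambda^K(r,\cdot)\quad\text{whenever }r_1=0.\tag{3.1}
$$

Every complete key gives a point of $\Lambda$. Write $\Lambda=\{\lambda\ge0:A\lambda=b\}$, using the defining equations above.

The noise in stage $e$ has components $\xi_e(r,s)$ indexed by $\mathbb F^d\times\mathbb F$, so $n=Kq^{d+1}$. Let $\phi$ be a Hadamard matrix of order $q$, and put

$$\psi_e(r,z)=q^{-1}\sum_s\phi(z,s)\,\xi_e(r,s).$$

Then $|\psi_e|\le1$ pointwise, and $\|\psi_e\|\le1$ by orthogonality.

The inputs are a scalar $R$ chosen at the outset, a function $\beta_e(r,z)$ chosen just before stage $e$, and a vector $v$ chosen after stage $K$. Define the vector $\ell(\xi,\beta)$, which is linear in its arguments, by

$$
\ell(\xi,\beta)^\top\lambda=\sum_{e=1}^K\langle\psi_e-\beta_e,\bar\lambda^e\rangle .
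$$

The constraints are

$$
\beta_e\ge0,\quad\sum_z\beta_e(r,z)\le BR\ \ \text{for all }e,r,\qquad A^\top v\ge\ell(\xi,\beta),\quad b^\top v\le R.\tag{3.2}
$$

By linear programming duality, a suitable $v$ exists exactly when $\ell(\xi,\beta)^\top\lambda\le R$ for all $\lambda\in\Lambda$. It can be chosen as a piecewise linear function of $\ell$. Counting the variables and constraints gives

$$n=(mK/\varepsilon)^{\Theta(d)},\qquad N=n^{O(D)}.\tag{3.3}$$

There is a feasible open-loop policy with $R=K$. Take $\beta=0$, and let $v$ equal $q^{-d}$ on the rows $\sum_z\bar\lambda^e(r,z)=1$ and zero on all other rows. Hence $\mathcal P_u^*\le K^2$.

*Part 3: A causal policy with $R=1+\varepsilon$.* After stage $e$, form the list

$$\mathcal L_e=\{\kappa:\ w_e(\kappa)\text{ exists and }\langle\psi_e,\chi_{e,\kappa}\rangle>\delta\}.$$

If the list has $l$ elements, the Cauchy–Schwarz inequality gives

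$$l^2\delta^2\le\Big\|\sum_{\kappa\in\mathcal L_e}\chi_{e,\kappa}\Big\|^2\le l+l^2m/q.$$

Since $m/q\le\delta^2/2$, we have $l\le2/\delta^2$. The $K$ lists therefore contain at most $B$ keys in total.

Let $\mathcal O_e=\mathcal L_1\cup\dots\cup\mathcal L_{e-1}$. Let $\beta_e$ be the pointwise maximum of $\chi_{e,\kappa}$ over those $\kappa\in\mathcal O_e$ for which $w_e(\kappa)$ exists, or zero if there are none. This choice is causal and satisfies the first two constraints in (3.2).

Fix $\lambda\in\Lambda$ and apply Lemma 3.3 to each $\lambda^e$, regarding the weights $\mu^e$ as a measure on keys. Then

$$
\langle\psi_e,\bar\lambda^e\rangle\le\mu^e(\mathcal L_e)+2\delta,\qquad\langle\beta_e,\bar\lambda^e\rangle\ge\mu^e(\mathcal O_e).
$$

In the first bound, one $\delta$ accounts for the keys outside $\mathcal L_e$ and the other for the remainder $\varrho$. Summing over $e$ gives

$$
\ell(\xi,\beta)^\top\lambda\le\varepsilon+\sum_e\mu^e(\mathcal L_e\setminus\mathcal O_e).\tag{3.4}
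$$

The sets $\mathcal L_e\setminus\mathcal O_e$ are disjoint. As $B^2m/q<1$, there is a point $r$ with $r_1=0$ at which the polynomials of all listed keys take distinct values. By $\varrho\ge0$ and (3.1), the terms of the sum in (3.4) are bounded by the probabilities of disjoint events under the single distribution $\bar\lambda^1(r,\cdot)$. The sum is therefore at most one, and $\mathcal P^*\le(1+\varepsilon)^2$.

*Part 4: From a controller to a predictor.* Suppose that an admissible digital controller of size $S$ has $R\le K-\varepsilon$. Given a complete key $\kappa$, write $f_e=f_e(\kappa)$ and consider the disturbance

$$\xi_e(r,s)=\phi\big(\hat f_e(r),s\big),$$

for which $\psi_e=\chi_{e,\kappa}$. This disturbance is a vertex of $\Xi$. The controller's output is constant on the adjacent quantization cell, which has positive probability. By continuity, that output satisfies (3.2) at the vertex up to an error $1/N$.

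Multiply the third constraint by the point of $\Lambda$ given by $\kappa$, and use the fourth. Since $N\ge n(1+\dim\lambda)$ and $n\ge2/\varepsilon$, we obtain

$$K-\sum_e\langle\beta_e,\chi_{e,\kappa}\rangle\le R+\varepsilon/2\le K-\varepsilon/2.$$

Thus for some $e$ the positive part $\beta_e^+$ satisfies $\langle\beta_e^+,\chi_{e,\kappa}\rangle\ge\delta$. We also have

$$\sum_z\beta_e^+(r,z)\le BR+(q+1)/N\le BK\quad\text{for every }r.$$

The circuit $P_e$ works as follows.

1. From $\kappa$ and the earlier witnesses, it computes the readings of the first $e-1$ stages and runs the controller to obtain $\beta_e$.
2. It adds to $\mathcal T_e$ tests that fix the key to $\kappa$, and maximizes $\langle\beta_e^+,\bar\lambda\rangle$ over the resulting polytope.
3. It examines the majority table, where one exists, of every pair $(r,z)$ for the maximizer. If one of these tables is valid, it outputs the witness contained in that table.

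For the index $e$ found above, the maximum is at least $\delta$. If all the weights in Lemma 3.3 vanished, it would be at most $2\tau BK=\delta/2$. Hence some majority table is valid, and by uniqueness it contains $w_e(\kappa)$. Linear programming takes polynomial time, so we have a predictor of size $(S+N)^{O(1)}$.

The best affine policy is found by minimizing $R$ in a linear program of size $N^{O(1)}$. It can therefore be taken to have coefficients of polynomial length. Evaluating it on readings of polynomial precision gives an admissible digital controller of size $N^{O(1)}$ with the same $R$. Both remaining claims of the theorem thus follow once we exclude predictors of size $N^{O(1)}$.

*Part 5: Factoring.* Let the key be a list of integers $M_1,\dots,M_K\in[2,2^k)$. Let $V_e$ accept only the ordered list of prime factors of $M_e$, in a fixed format. By [1] we can take $\sigma=k^{\Theta(1)}$. With $D=2$ and the least permissible $d$, (3.3) gives the parameters in (i).

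Suppose that there is a predictor of size $N^{O(1)}=k^{O(\log k)}$. Draw the $M_i$ independently and uniformly from any nonempty set $X$ of integers in $[2,2^k)$. Some $P_e$ succeeds with probability at least $1/K$. By fixing the other $M_i$ suitably and storing their factorizations, we get a circuit that factors at least a fraction $1/K$ of $X$.

Start with all the integers in $[2,2^k)$, and repeat this argument on those not yet factored. After $kK$ rounds none remain. Running all the resulting circuits and checking their outputs contradicts **B1**.

*Part 6: RSA.* Let $K=\lceil2^{k^{\gamma/2}}\rceil$, and fix distinct primes $p_1,\dots,p_K\in(2^k,2^{k+1})$. The key is $(M,y)$ with $2\le M<2^k$. Let $V_e$ accept the units $w\in[1,M)$ with $w^{p_e}\equiv y\pmod M$. There is at most one, because the prime $p_e$ exceeds the order of the unit group. The key is complete whenever $y$ is a unit, and again $\sigma=k^{\Theta(1)}$.

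For (ii), take $D=2$ and $d=\Theta(\log k)$. For (iii), take $D=\lceil k^{\eta\gamma/2}\rceil$ and a sufficiently large constant $d$. In both cases (3.3) gives the stated parameters and $N=2^{o(k^\gamma)}$.

Given a predictor of size $N^{O(1)}$, some $P_e$ succeeds with probability at least $1/K$ on the distribution in **B2**. We now follow [19]. On input $(M,z)$, put $P=p_1\cdots p_{e-1}$ and $y=z^P$. Then $y$ is a uniformly random unit, and the earlier witnesses are $w_i=z^{P/p_i}$. Choose integers $a,a'$ with $aP+a'p_e=1$. If $P_e$ returns $w_e$, then $w_e^az^{a'}$ is the $p_e$-th root of $z$. The resulting circuit has size $2^{o(k^\gamma)}$, contradicting **B2**. □

### Proof of Proposition 3.2

For a vector $u^0$ and a disturbance $\xi\in\Xi$ supported on block $e$, consider the following system in $u$:

$$
Fu+KG\xi\le h,\qquad u_i=u_i^0\ \text{ for all inputs chosen before block }e\text{ is observed}.\tag{3.5}
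$$

Some $u^0$ makes all these systems solvable, namely the value at zero of the policy in Lemma 2.1. By convexity it is enough to require solvability at the vertices of each block. Each such requirement confines $u^0$ to a projection of a polyhedron of size $N^{O(1)}$. The suitable vectors $u^0$ thus form a nonempty polyhedron whose defining inequalities each have length $N^{O(1)}$. It contains a point of length $N^{O(1)}$ [18, §10.2], which the controller stores.

After block $e$, the controller solves (3.5) for the rounded noise of that block and calls the solution $u^e$. It applies $u=K^{-1}\sum_eu^e$. This is causal, because $u_i^e=u_i^0$ for blocks not yet observed. Averaging (3.5) shows that $u$ is feasible for the rounded disturbance, so polynomial precision makes the controller admissible. □

## 4 Ellipsoidal Noise and Corrected Affine Control Policies

For ellipsoidal noise, a sufficiently large gap in amplitude can always be exploited in part. In this section we assume that convex programs are solved exactly, and we do not analyze rounding. Put

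$$L=\lceil\log_2(n+1)\rceil,\qquad\Gamma=\tfrac12+\ln(2N_c).$$

Suppose that the affine policy $\bar u+Q\xi$ is feasible at amplitude $\rho_0>0$. Row $j$ of $\rho_0(FQ+G)$ then equals $(h-F\bar u)_j\,c_j^\top$ for some $c_j$ with $\|c_j\|_2\le1$. Set $c_{N_c+j}=-c_j$.

For $t=1,\dots,n$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let

$$I_t=\{s\le n:\ t\le s<t+2^{\nu(t)}\}.$$

Write the restriction of $c_j$ to $I_t$, padded with zeros, as $\gamma_{jt}a_{jt}$. Here $\gamma_{jt}$ is its Euclidean norm, and $a_{jt}=0$ if $\gamma_{jt}=0$. Consider the linear system

$$
Fu^0\le h,\qquad Fu^{jt}+\rho_1Ga_{jt}\le h,\qquad u_i^{jt}=u_i^0\ \text{ if }t_i<t,\tag{4.1}
$$

imposed for all $j$ and $t$.

**Theorem 4.1.** *Let the noise be ellipsoidal, let an affine policy be feasible at amplitude $\rho_0>0$, and let $\rho_1>0$.*

*i) If $\mathcal P$ is feasible at some amplitude larger than $\rho_1$, then (4.1) is solvable.*

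*ii) Any solution of (4.1) yields a causal controller that satisfies the constraints whenever*

$$\|\xi\|_2\le\frac{\sqrt{\rho_0\rho_1}}{4L\sqrt\Gamma}.$$

*For each noise component, this controller solves one convex program with $2N_c$ variables and $O(nN_c)$ linear constraints.*

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\rho^*$ be the supremum of the feasible amplitudes. Let $\hat\rho$ be the value of the linear program that maximizes $\rho_1$ subject to (4.1). Then*

$$\frac{\rho^*}{\rho_0}\le\frac{\hat\rho}{\rho_0}\le16L^2\Gamma\Big(\frac{\rho^*}{\rho_0}\Big)^2.$$

The two inequalities restate the two parts of the theorem. For comparison, the lower bounding problem of [12] requires an affine slack $s_0+s^\top\xi$ to satisfy $s_0\ge\rho\|s\|_2/(n+2)$, while the upper bounding problem requires $s_0\ge\rho\|s\|_2$. Used to estimate the loss in amplitude, that pair always returns the factor $n+2$.

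**Remark 2.** *Under **B1** or **B2**, digital controllers of polynomial size cannot always recover the whole gap, even for ellipsoidal noise. Give the problems of Theorem 3.1 uniform noise on the ball of radius $\sqrt{n/K}$. Part 3 is unchanged, since it uses only $\|\psi_e\|\le1$. Part 4 applies to the disturbance scaled by $a=1/\lceil2\sqrt K\rceil$, which is an interior point. Together with Parts 5 and 6, it shows that such controllers need $R>aK-\varepsilon$, which is of order $\sqrt K$.*

### Proof of Theorem 4.1

For (i), evaluate the policy of Lemma 2.1 at zero and at the points $\rho_1a_{jt}$.

For (ii), we need to split the noise causally into a part that the affine policy can absorb and a combination of the scenarios $a_{jt}$. The following lemma, proved in the appendix, does this.

**Lemma 4.3.** *For all $\theta,\rho>0$ there are coefficients $\alpha_{jt}\ge0$, with $\alpha_{jt}$ depending only on $\xi_1,\dots,\xi_t$, such that $p=\sum_{j,t}\alpha_{jt}a_{jt}$ satisfies*

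$$
\max_jc_j^\top(\xi-p)+\theta\sum_{j,t}\alpha_{jt}\le2L\rho\sqrt{\theta\Gamma}\qquad\text{whenever }\|\xi\|_2\le\rho.
$$

*They are computed by $n$ convex programs of the size stated in Theorem 4.1.*

Rescale so that $\rho_0=1$, and take $\theta=1/\rho_1$ and $\rho=1/(4L\sqrt{\theta\Gamma})$. Both terms on the left are nonnegative, so each is at most $1/2$. In particular, the affine policy satisfies the constraints at the disturbance $2(\xi-p)$. Define

$$
u=\tfrac12\big(\bar u+2Q(\xi-p)\big)+\tfrac12u^0+\theta\sum_{j,t}\alpha_{jt}(u^{jt}-u^0).
$$

The pair $(u,\xi)$ is a convex combination of the feasible pairs

$$\big(\bar u+2Q(\xi-p),\,2(\xi-p)\big),\qquad(u^{jt},\rho_1a_{jt}),\qquad(u^0,0),$$

with weights $\frac12$, $\theta\alpha_{jt}$ and $\frac12-\theta\sum\alpha_{jt}$. It is therefore feasible. The policy is causal because $p_s$ involves only coefficients with $t\le s$, and $u_i^{jt}-u_i^0=0$ for $t>t_i$. □

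## 5 Conclusion

A gap between the affine and optimal costs need not mean that a better controller can be implemented. With independent uniform noise in $K$ stages, and assuming that factoring is hard, the worst-case loss in amplitude for controllers of polynomial size is exactly the factor $K$. This loss is approached on problems where affine feedback is already nearly best among such controllers. With ellipsoidal noise, online convex programming recovers the square root of the affine loss up to logarithmic factors.

We have not determined whether this square root is optimal. It also remains open whether the loss $n^{\Omega(1)}$ of Theorem 3.1(iii) occurs in problems of strictly polynomial size.

## A Appendix

### Proof of Lemma 3.3

Every probability inequality below involves at most $D+2$ points. It therefore holds within a single distribution $\lambda_S$.

*Part 1: Good points.* Associate a tree with each $r\in\mathbb F^d$. Its internal nodes are $y=(x,r_i,\dots,r_d)$, for $1\le i\le d$ and $x\in H^{i-1}$. The children of $y$ are $(x,x',r_{i+1},\dots,r_d)$ with $x'\in H$. The root is $r$, the leaves form $H^d$, and there are $(m-1)/(D-1)$ internal nodes.

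The values of $Z$ at the children of $y$ interpolate to a univariate polynomial $g$ of degree less than $D$, and $Z(y)=g(r_i)$. The distribution $\pi_y$ of $g$ does not depend on $r_i$. Hence

$$
c_y=\sum_{g\ne g'}\pi_y(g)\,\pi_y(g')\,\mathbf 1[g(r_i)=g'(r_i)]
$$

has mean at most $(D-1)/q$ when $r$ is uniform. Call $r$ *good* if $\sum_yc_y\le m/(q\tau)$. By Markov's inequality, at most a fraction $\tau$ of the points are not good. Put

$$\alpha=\frac{2m}{q\tau^2}\le\frac{\tau}{4m}.$$

*Part 2: Decoding.* Call an event $E=[Z(r)=z]$ *heavy* if $r$ is good and $\lambda[E]\ge\tau$. Given such an event, label the tree of $r$ from the root downwards, starting with the label $z$. At a node $y$ with label $z_y$, choose a most probable polynomial $g_y$ among those with $g(r_i)=z_y$. Label the children with the values of $g_y$.

Let $a_y=\lambda[Z(y)=z_y]$. Then

$$c_y\ge a_y^2-\sum_{g(r_i)=z_y}\pi_y(g)^2\ge a_y\big(a_y-\pi_y(g_y)\big).$$

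Consequently, if $a_y\ge\tau/2$, each child $y'$ satisfies

$$\lambda[Z(y)=z_y,\ Z(y')\ne z_{y'}]\le a_y-\pi_y(g_y)\le2c_y/\tau.$$

Induction from the root now shows that, at every node,

$$
\lambda[E,\ Z(y)\ne z_y]\le\frac2\tau\sum_{y''\text{ above }y}c_{y''}\le\alpha,\qquad a_y\ge\tau-\alpha\ge\tau/2.
$$

The leaf labels define a table $f$, which we call the decoding of $E$. It is the majority table of $(r,z)$, since $\alpha<\tau/2$. It is valid, since $3\alpha<\tau$ implies that any three of its entries occur together with positive probability. Interpolating the labels upwards gives $\hat f(r)=z$.

Now take the tree of an arbitrary point $r'$, good or not. If $Z$ differs from $\hat f$ at a node, then it also differs at one of the children. Induction from the $m$ leaves gives

$$
\lambda[E,\ Z(r')\ne\hat f(r')]\le m\alpha\quad\text{for every }r'.\tag{A.1}
$$

*Part 3: Weights.* Let $\mathcal W$ be the set of decodings of heavy events. For $f\in\mathcal W$, choose a most probable heavy event $E_f$ with decoding $f$, and set

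$$\mu(f)=\lambda[E_f]-2m\alpha\ge\tau/2.$$

Set $\mu=0$ outside $\mathcal W$. By (A.1), any two points $r,r^\circ$ satisfy

$$
\lambda[Z(r)=\hat f(r),\ Z(r^\circ)=\hat f(r^\circ)]\ge\mu(f).\tag{A.2}
$$

The extensions of any $3/\tau$ or fewer tables take pairwise distinct values at some point, because $\frac12(3/\tau)^2m/q<1$. If $\mathcal W$ contained $\lfloor2/\tau\rfloor+1$ tables, such a point would give disjoint events of total probability larger than one. Therefore $|\mathcal W|\le2/\tau$, and some $r^\circ$ separates all of $\mathcal W$.

For this $r^\circ$ the events in (A.2) are disjoint. Summing over the tables with $\hat f(r)=z$ proves that $\varrho(r,z)\ge0$.

Finally, let $r$ be good. If $[Z(r)=z]$ is not heavy, then $\varrho(r,z)<\tau$. Otherwise its decoding $f$ has $\hat f(r)=z$ and $\mu(f)\ge\bar\lambda(r,z)-2m\alpha$, so $\varrho(r,z)\le\tau/2$. At the remaining points $\varrho\le1$. Averaging over $r$ completes the proof. □

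### Proof of Lemma 4.3

The argument combines a dyadic decomposition of time with an entropy potential. It is motivated by entropy bounds on the variation of martingales of probabilities [17].

Let $C$ have rows $c_j^\top$, and let $\pi_0$ be the uniform distribution on these $2N_c$ rows, so that $C^\top\pi_0=0$. Put $\eta=\rho\sqrt{\theta/\Gamma}$ and $[t]_l=2^l\lfloor t/2^l\rfloor$. Let $\Pi_t$ be the set of probability vectors $\pi$ with

$$a_{js}^\top C^\top\pi\le\theta\quad\text{for all }j\text{ and all }s\ge t.\tag{A.3}$$

These sets increase with $t$ and contain $\pi_0$. On observing $\xi_t$, let $\pi_t$ maximize over $\Pi_t$ the concave function

$$
O_t(\pi)=\xi_t(C^\top\pi)_t-\eta\sum_{l=0}^{\nu(t)}\mathrm{KL}\big(\pi\,\|\,\pi_{[t-1]_l}\big)-\frac\eta2\sum_j\pi(j)\gamma_{jt}^2 .
$$

The maximizer is strictly positive, because $\pi_0\in\Pi_t$ and the entropy has infinite slope at zero.

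Let $\alpha^{(t)}\ge0$ be the vector of Lagrange multipliers for (A.3) of least norm. Put

$$p^{(t)}=\sum_{j,\,s\ge t}\alpha^{(t)}_{js}a_{js},\qquad\alpha_{js}=\sum_{t\le s}\alpha_{js}^{(t)}.$$

These coefficients are causal, and $p=\sum_tp^{(t)}$.

Stationarity gives a scalar $\omega_t$ such that, for every $j$,

$$
\xi_tC_{jt}-c_j^\top p^{(t)}=\omega_t+\frac\eta2\gamma_{jt}^2+\eta\sum_{l=0}^{L-1}\ln\frac{\pi_{[t]_l}(j)}{\pi_{[t-1]_l}(j)}.\tag{A.4}
$$

Here we used that $[t]_l=t$ for $l\le\nu(t)$, and $[t]_l=[t-1]_l$ otherwise. Averaging (A.4) with respect to $\pi_t$ and applying complementary slackness gives

$$\omega_t+\theta\|\alpha^{(t)}\|_1=O_t(\pi_t).$$

Write $t^-=t-2^{\nu(t)}=[t-1]_{\nu(t)}$. The indices $t$ with $s\in I_t$ are exactly the nonzero terms of the chain $s,s^-,s^{--},\dots$, and there are at most $L$ of them. Hence $\sum_t\gamma_{jt}^2\le L$. When (A.4) is summed over $t$, the logarithms telescope to at most $L\ln(2N_c)$. Thus

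$$
\max_jc_j^\top(\xi-p)+\theta\sum_{j,t}\alpha_{jt}\le\sum_tO_t(\pi_t)+\eta L\Gamma.\tag{A.5}
$$

To bound the sum on the right, define

$$y_t=(C^\top\pi_t)_t,\qquad Z_t=\mathrm{KL}(\pi_t\|\pi_{t^-})+\tfrac12\sum_j\pi_t(j)\gamma_{jt}^2,\qquad Z=\sum_tZ_t.$$

Let $d_t$ be the restriction of $C^\top(\pi_t-\pi_{t^-})$ to $I_t$, padded with zeros. Telescoping along the chains gives $y=\sum_td_t$, and therefore $\|y\|_2^2\le L\sum_t\|d_t\|_2^2$.

Both $\pi_t$ and $\pi_{t^-}$ lie in $\Pi_t$, and the rows of $C$ occur in opposite pairs. It follows that $|a_{jt}^\top d_t|\le2\theta$, so

$$
\|d_t\|_2^2=\sum_j\big(\pi_t(j)-\pi_{t^-}(j)\big)\gamma_{jt}\,a_{jt}^\top d_t\le2\theta\sum_j\gamma_{jt}\,|\pi_t(j)-\pi_{t^-}(j)|.
$$

For $x,x'\ge0$, $\gamma\in[0,1]$ and $\Delta=|\sqrt x-\sqrt{x'}|$, we have

$$\gamma|x-x'|\le\gamma\Delta(2\sqrt x+\Delta)\le\gamma^2x+2\Delta^2.$$

Together with the standard inequality $\sum_j\big(\sqrt{\pi(j)}-\sqrt{\pi'(j)}\big)^2\le\mathrm{KL}(\pi\|\pi')$, this gives $\|d_t\|_2^2\le4\theta Z_t$. Dropping the other relative entropies from $O_t$, we obtain

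$$
\sum_tO_t(\pi_t)\le\xi^\top y-\eta Z\le2\rho\sqrt{\theta LZ}-\eta Z\le\theta L\rho^2/\eta.
$$

Substituting this bound and the value of $\eta$ into (A.5) proves the lemma. □
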